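# Estimating the Joint Effect of $m$ Treatments Takes $m^{d/2\alpha}$ Participants per Single-Treatment Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint effect of $m$ treatments can often be identified by chaining $m$ experiments that each randomize one treatment. The variance of the doubly robust estimator proposed for this task can be exponential in $m$. We determine how large the experiments really have to be. Suppose that consecutive experiments share a $d$-dimensional variable, that the density ratios on these variables have Hölder smoothness $\alpha$, and that the outcome regressions have smoothness $\beta\le\alpha$. Transition kernels and baseline densities are unknown and need not be smooth. With $n$ participants per experiment and $m\gtrsim\log n$, the minimax root mean squared error is, up to logarithmic factors,
$$\min\Big\{1,\ n^{-1/2}+\min\big(m\,n^{-(\alpha+\beta)/d},\ \sqrt m\,n^{-\alpha/d}\big)\Big\}.$$
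A fixed accuracy therefore takes $m^{d/(2\alpha)}$ participants per experiment, for every $\alpha>0$. The upper bound is attained by a new linear-time estimator that combines high-order accuracy with stability along the whole chain. The lower bound holds even when the observational distribution is known.

## 1. Introduction

A factorial trial of $m$ binary treatments has $2^m$ arms, and some of them may be unsafe. Jung, Tian and Bareinboim (2023a) proposed to replace it with *marginal experiments*, each randomizing a single treatment. They gave graphical criteria that express the joint effect as a nested expectation across these experiments, and they constructed doubly robust estimators. The following structure underlies their example with multiple treatments.

**Example (Cascade).** Drug $X_i$ acts on a physiological state $W_i$, which drives the next state $W_{i+1}$. The outcome is $Y=W_m$. Use of each drug is confounded with the state it acts on, so the graph has edges $X_i\to W_i\to W_{i+1}$ and $X_i\leftrightarrow W_i$. Trial $i$ randomizes $X_i$, measures $W_{i-1}$ at baseline, and measures $W_i$ afterwards. How large must each trial be for us to predict the effect of giving all $m$ drugs? ■

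The case for marginal experiments depends on this question, and an analysis with $m$ fixed does not answer it. For instance, let each $W_i$ ignore $W_{i-1}$, with density $p$ under treatment and observational density $g\ne p$, and let $Y$ be a fair coin. The doubly robust estimator of Jung et al. (2023a, Def. 9) multiplies $m-1$ weights. Even with the true nuisances, its variance is at least $(\int p^2/g)^{m-1}/(4n)$.

One can instead smooth the data at each junction between two experiments. This introduces a bias, which every later experiment transports and may amplify. We find the smallest possible accumulated error. Our contributions are as follows.

1. For cell means on arbitrary state spaces, we bound the bias by a product of two approximation errors, each growing only like $\sqrt m$ (Thm. 2). Cell means can exploit smoothness up to order one.
2. For every order of smoothness, we construct an estimator with the same form of bias and a stochastic error $Cn^{-1/2}$ that does not grow with $m$ (Thm. 3). This is the main result.
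3. We prove a matching lower bound (Thm. 4). It yields the minimax error, the optimal trial size, and the number of treatments that can be combined at the parametric rate (Cors. 1–3).

All proofs are in the Appendix.

### 1.1. Related Work

**Combining Experiments.** Lee et al. (2019) studied which effects are identifiable from a collection of experiments, and Jung et al. (2023a;b) supplied estimators. Their guarantees fix the graph and assume convergence rates for the nuisances. Saengkyongam & Silva (2020) and Kekić et al. (2025) obtain joint effects from additivity assumptions, which we do not make.

**Smooth Functionals.** For functionals with one density ratio and one regression, Robins et al. (2008; 2009) developed the minimax theory, with its root-$n$ threshold $\alpha+\beta=d/2$. Liu et al. (2017) and Newey & Robins (2018) exploit the fact that a projection estimator has a bias equal to a product of approximation errors. We use that fact, and we use perturbations by randomly signed bumps as in Robins et al. (2009).

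**Off-Policy Evaluation.** Statistically, chaining experiments is policy evaluation over horizon $m$ from independent transitions. Marginal density ratios avoid exponential variance when the states are finite (Yin & Wang, 2020) or accurate nuisance estimates are supplied (Kallus & Uehara, 2020).

The closest results are the upper bounds of Wang et al. (2024). They assume that the kernels preserve the smoothness class (Bellman completeness), that smoothness exceeds $d/2$, and that the horizon is $o(\sqrt n)$. Without completeness, Uehara et al. (2021) obtain the rate $n^{-1/2}+n^{-\alpha/d}$ for $\alpha=\beta$ in discounted problems. Also without completeness, van der Laan & Kallus (2025; 2026) use contraction with respect to the target distribution, an idea going back to Tsitsiklis & Van Roy (1997) that our proofs share. Foster et al. (2022) and Jia et al. (2024) prove hardness when only the regressions are modeled. We know of no earlier matching bounds in both horizon and sample size for smooth nuisances and arbitrary kernels.

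**Numerical Stability.** Three ideas behind Thm. 3 come from differential equations. Dissipation at fine scales stabilizes high-order schemes with variable coefficients (Kreiss, 1964). A local scaling limiter prevents overshoot (Zhang & Shu, 2010). A noisy nonlinear evolution can be split into linear noise and a remainder that is controlled pathwise (Da Prato & Debussche, 2002). We also use the total variance argument familiar from Azar et al. (2013).

## 2. Preliminaries

**Notations.** For a Markov kernel $K$, a measure $p$ and a function $f$, we write $Kf(s)=\int f(s')K(s,ds')$, $pK=\int K(s,\cdot)\,p(ds)$ and $p(f)=\int f\,dp$. A measure and its Lebesgue density share a symbol. The identity function on $[0,1]$ is $y$, and $\mathbb E_D$ is the average over a sample $D$.

For $\alpha>0$, the Hölder ball $H^\alpha(\Lambda)$ consists of the functions on $[0,1]^d$ whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $\Lambda$, and whose derivatives of that order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $\Lambda$. The ball $H^0(\Lambda)$ only requires $|f|\le\Lambda$. Constants $c,C>0$ depend only on $(\alpha,\beta,d,\Lambda)$, and **never on $m$ or $n$**. Throughout, $m,n\ge2$.

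**Structural Causal Models.** We follow Pearl (2000). A model has a graph $G$, in which bidirected edges mark latent common causes. Its law under $do(\mathbf x)$ is $P_{\mathbf x}$, and $G_{\overline X}$ is $G$ without the edges into $X$. The treatments are $\mathbf X=(X_1,\dots,X_m)$ and the outcome is $Y\in[0,1]$.

## 3. Chaining Marginal Experiments

Let $S_1,\dots,S_{m-1}$ be disjoint sets of non-treatment variables, each with values in $[0,1]^d$. Put $S_0=\emptyset$ and $S_m=Y$, and fix a combination $\mathbf x$.

**Task CE (Chained Experiments).**

- **Input:** Independent samples $D_1,\dots,D_m$, where $D_i$ consists of $n$ independent draws of $(S_{i-1},S_i)$ from $P_{x_i}$. We call $S_{i-1}$ the *baseline* of experiment $i$.
- **Query:** $\psi=\mathbb E[Y\mid do(\mathbf x)]$.

Let $K_i$ be the law of $S_i$ given $S_{i-1}$ in experiment $i$, and let $g_i$ be the baseline density of $S_i$ in experiment $i+1$. Define $p_1=K_1$ and $p_i=p_{i-1}K_i$.

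### 3.1. Adjustment Criterion for CE

**Definition 1 (AC-CE).** The sets $S_1,\dots,S_{m-1}$ satisfy the adjustment criterion for chained experiments if, for $i=1,\dots,m$,

1. no $X_j$ with $j>i$ is an ancestor of $S_{i-1}\cup S_i$; and
2. $(S_i\perp\!\!\!\perp X_1,\dots,X_{i-1}\mid S_{i-1},X_i)$ holds in $G_{\overline{X_i}}$.

**Assumption 1 (Overlap).** For $i<m$, the law $p_i$ has a density, and both $g_i$ and $p_i/g_i$ take values in $[1/\Lambda,\Lambda]$.

**Theorem 1 (Identification through AC-CE).** *Under AC-CE and Assumption 1, $p_i$ is the law of $S_i$ under $do(\mathbf x)$, and*
$$\psi=K_1K_2\cdots K_m\,y. \tag{1}$$

This is a simple variant of Jung et al. (2023a, Thm. 5). The cascade satisfies it with $S_i=W_i$, and no participant has to take two treatments. Our upper bounds use only the form (1), so they apply however that formula was derived.

### 3.2. Nuisances and Minimax Error

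**Definition 2 (Nuisances for CE).** For $i<m$, the density ratio is $\omega_i=p_i/g_i$ and the outcome regression is $\mu_i=K_{i+1}\cdots K_m\,y$.

**Assumption 2 (Smoothness).** For $i<m$, $\omega_i\in H^\alpha(\Lambda)$ and $\mu_i\in H^\beta(\Lambda)$, where $\alpha>0$ and $\beta\ge0$.

No continuity is required of $g_i$ or $K_i$. A kernel may be deterministic, and it may map smooth functions other than $\mu_i$ to discontinuous ones.

**Definition 3 (Minimax error).** Let
$$\mathcal R(m,n)=\inf_T\ \sup\ \{\mathbb E(T-\psi)^2\}^{1/2}.$$
The infimum is over all estimators based on $D_1,\dots,D_m$. The supremum is over all $(g_i,K_i)$ satisfying Assumptions 1 and 2, with $\psi$ given by (1).

## 4. Estimators for Chained Experiments

### 4.1. Cell Means

Partition the range of each $S_i$, $1\le i<m$, into finitely many cells $a$ with $g_i(a)\ge g_{\min}>0$. The trivial baseline $S_0$ has one cell.

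**Definition 4 (Cell estimator).** Set $\hat\mu_m=y$. For $i=m,\dots,1$, let $\hat\mu_{i-1}$ on a cell be the mean of $\hat\mu_i(S_i)$ over the members of $D_i$ whose baseline lies in that cell, or zero if there are none. Return $T^{cell}=\hat\mu_0$.

This is the classical state aggregation estimator. Let $\delta_i$ and $\delta_i'$ be the largest oscillations of $\log\omega_i$ and $\mu_i$ over a cell. Put $\Delta^2=\sum_i\delta_i^2$ and $\Delta'^2=\sum_i\delta_i'^2$.

**Theorem 2 (Error analysis of the cell estimator).** *On arbitrary state spaces, if $0<\omega_i\le\Lambda$ for all $i$, then*
$$\mathbb E(T^{cell}-\psi)^2\le\frac{\Delta^2\min(1,\Delta'^2)}4+\frac1n\min\Big(6\Lambda e^{\Delta^2},\frac4{g_{\min}}\Big)+2\sum_{i,a}e^{-ng_i(a)/8}.$$

For cubes of side $h$ and $\alpha,\beta\le1$, the bias is at most $C\min(mh^{\alpha+\beta},\sqrt m\,h^\alpha)$.

### 4.2. Arbitrary Smoothness

Smoothness beyond order one calls for local polynomials. Their weights have both signs, so errors can grow geometrically along the chain. Our estimator prevents this in three ways:

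- It averages fits on two *overlapping* tilings. This damps fine-scale errors, which is not true of a fit on one tiling.
- Its local regressions have exponentially small bias, and their noise is proportional to the residual.
- It clips local moments that become too large.

Let $r=\lceil\alpha\rceil$ and $L=\lceil A\log n\rceil$. Let $J$ be the largest odd integer with $k:=J^d\le n/(32\Lambda L^4)$, and put $h=1/J$. The constants $A$ and $M$ (used below) depend only on $(\alpha,d,\Lambda)$.

Cut $[0,1]$ into $J$ equal intervals, and group them in two ways:
$$\{1,2\},\{3,4\},\dots,\{J-2,J-1,J\}\qquad\text{and}\qquad\{1,2,3\},\{4,5\},\dots,\{J-1,J\}.$$
Using one grouping in all coordinates gives a tiling of $[0,1]^d$. We index the two tilings by $t\in\{0,1\}$. Any two grid cubes of side $h$ that share a face lie in a common tile of at least one tiling.

For a tile $B$ with center $s_B$, let $\phi_B$ be the vector of monomials of degree less than $r$ in $(s-s_B)/h$. It is set to zero outside $B$ and scaled by a constant so that $|\phi_B|\le1$.

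**Definition 5 (Clipped polynomial estimator).**

1. *Allocation.* For $i\ge2$, assign half of $D_i$ to each tiling. For each tile $B$, take the first $4L^4$ observations of its half whose baseline lies in $B$. Divide them into $L^2$ *runs* of size $4L^2$. If $J<3$ or some tile has too few observations, return $1/2$.

2. *Local regression.* Given a function $F$ of $S_i$, each run starts from $\theta_0=0$ and computes
$$\theta_l=\theta_{l-1}+\mathbb E_{\text{batch }l}\big[\phi_B(S_{i-1})\{F(S_i)-\phi_B(S_{i-1})^\top\theta_{l-1}\}\big],\qquad l=1,\dots,L,$$
on disjoint batches of sizes $N_l=\lfloor2L^2/(L+1-l)^2\rfloor$. Let $\hat\theta_{i,B}(F)$ be the average of $\theta_L$ over the runs.

3. *Forward pass.* Let $\hat p_1$ be the empirical law of $D_1$. For $i=1,\dots,m-1$, set
$$v_{i,B}=\hat p_i(\phi_B)\min\Big\{1,\frac{M/k}{|\hat p_i(\phi_B)|}\Big\},\qquad \hat p_{i+1}(F)=\frac12\sum_Bv_{i,B}^\top\,\hat\theta_{i+1,B}(F),$$
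where the sum covers the tiles of both tilings.

4. Return $T^{poly}=\hat p_m(y)$, truncated to $[0,1]$.

Step 2 is linear in $F$. Hence $\hat p_i$ is a signed weighting of the outcomes in $D_i$, and all the weights can be computed in $O(mn)$ operations.

**Theorem 3 (Error analysis of the clipped polynomial estimator).** *Suppose Assumptions 1 and 2 hold with $0\le\beta\le\alpha$, and put $\tilde n=n/\log^4n$. For all $m$ and $n$,*
$$\{\mathbb E(T^{poly}-\psi)^2\}^{1/2}\le C\,n^{-1/2}+C\min\big(m\,\tilde n^{-(\alpha+\beta)/d},\ \sqrt m\,\tilde n^{-\alpha/d}\big).$$

## 5. Optimal Sample Sizes

From now on, $\Lambda$ exceeds a constant $\Lambda_0(\alpha,\beta,d)$.

**Theorem 4 (Lower bound).** *Let $\alpha>0$ and $\beta\ge0$. For any integers $\ell\ge2$ and $b\ge1$ with $b\ell\le m-2$, put $k_0=n(2bn)^{1/(\ell-1)}$. Then*
$$\mathcal R(m,n)\ge c\,n^{-1/2}+c\min\big\{1,\ b\,k_0^{-(\alpha+\beta)/d},\ \sqrt b\,k_0^{-\alpha/d}\big\}.$$
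*The bound already holds for causal models with the cascade graph. It holds even if every experiment records all variables, the observational distribution is known, and every treatment combination occurs naturally with positive probability.*

Taking $\ell$ of order $\log(mn)$ gives $k_0\le2n$, and the bounds meet.

**Corollary 1 (Minimax error).** *If $0\le\beta\le\alpha$ and $m\ge C\log n$, then, up to powers of $\log(mn)$,*
$$\mathcal R(m,n)\asymp\min\Big\{1,\ n^{-1/2}+\min\big(m\,n^{-(\alpha+\beta)/d},\ \sqrt m\,n^{-\alpha/d}\big)\Big\}.$$

**Corollary 2 (Participants per experiment).** *Suppose $\beta\le\max(\alpha,1)$, and fix a sufficiently small $\varepsilon>0$. As $m\to\infty$, the least $n$ with $\mathcal R(m,n)\le\varepsilon$ is*
$$m^{\,d/(\alpha+\max(\alpha,\beta))}$$
*up to powers of $\log m$. For $\beta\le\alpha$ this is $m^{d/(2\alpha)}$.*

**Corollary 3 (Number of treatments at the parametric rate).** *Suppose $\beta\le\alpha$ and $m=\lceil n^e\rceil$ with $e>0$. Put*
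$$e^*=\max\Big\{\frac{\alpha+\beta}d-\frac12,\ \frac{2\alpha}d-1\Big\}.$$
*If $e<e^*$, then $\mathcal R(m,n)\asymp n^{-1/2}$. If $e>e^*$, then $\sqrt n\,\mathcal R(m,n)\to\infty$.*

For example, take scalar states and $\alpha=\beta=2$. About $m^{1/4}$ participants per trial are necessary and sufficient for a fixed accuracy. Nearly $n^{7/2}$ trials of size $n$ can be chained with the same order of error as one trial of size $n$ that assigns the whole combination.

The same trials serve all $2^m$ combinations of binary treatments, provided that the assumptions hold for each. Use $16m+1$ independent samples per arm, each large enough for root mean squared error $\varepsilon/2$, and take the median estimate. By the inequalities of Chebyshev and Hoeffding, all $2^m$ estimates are within $\varepsilon$ except with probability $2^me^{-2m}$. For $\beta\le\alpha$, the total enrollment is $m^{2+d/(2\alpha)}$ up to logarithms.

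## 6. Conclusions

Under overlap and smoothness of the nuisances, marginal experiments replace the exponential cost of a factorial trial by a polynomial cost. We determined the optimal polynomial for estimating a joint effect, without restricting how rough the kernels or baseline densities may be.

Some questions remain. The logarithmic factors are not sharp, and the tuning in Definition 5 was chosen for the proof rather than for small samples. The full rate in Corollary 1 requires $\beta\le\alpha$ and $m\gtrsim\log n$. For $\beta>\max(\alpha,1)$, our bounds only place the exponent of Corollary 2 between $d/(\alpha+\beta)$ and $d/(\alpha+\max(\alpha,1))$.

## Appendix: Proofs

### A.1. Preliminaries and Proof of Theorem 1

We use two published inequalities besides elementary ones.

- **Freedman (1975).** If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then its final value exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2bx)\}$.
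- **Interpolation (Adams & Fournier, 2003, Thm. 5.2).** For each $\eta>0$ there is $C_\eta$ such that every smooth $F$ on $[0,1]^d$ satisfies $\sum_{l<r}\|\nabla^lF\|_2\le\eta\|\nabla^rF\|_2+C_\eta\|F\|_2$.

*Proof of Theorem 1.* Condition 1 removes the interventions on $X_j$, $j>i$, from $P_{\mathbf x}(S_i\mid S_{i-1})$. The separation in Condition 2 persists when edges are deleted, so Rule 3 of the do-calculus removes the interventions with $j<i$. Thus $P_{\mathbf x}(S_i\mid S_{i-1})=K_i$. By Assumption 1, the data determine $K_i$ almost everywhere with respect to $p_{i-1}$. Induction and the law of total probability finish the proof. □

### A.2. Proof of Theorem 2

If $ng_{\min}<4$, the last term of the bound exceeds one. Otherwise, let $N_{i,a}$ count the baselines of $D_i$ in cell $a$. By Chernoff's bound, all counts satisfy $N_{i,a}\ge ng_{i-1}(a)/2\ge2$, outside an event whose probability is covered by the last term. Condition on such counts.

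**Two auxiliary chains.** Start from $S_1\sim p_1$. At each $i<m$, redraw the state within its current cell $a$, and then apply $K_{i+1}$.

- Under $P^*$, the redraw has law $p_i(\cdot\mid a)$. Then $S_i\sim p_i$ for all $i$.
- Under $\tilde P$, the redraw has law $g_i(\cdot\mid a)$. Let $\tilde p_i$ and $\tilde q_i$ be the laws before and after the redraw.

Within a cell, $W=\log\{g_i(\cdot\mid a)/p_i(\cdot\mid a)\}$ has range at most $\delta_i$. Under $g_i(\cdot\mid a)$ we have $\mathbb Ee^{-W}=1$, so Hoeffding's lemma gives
$$\mathbb EW\le\delta_i^2/8,\qquad\mathbb Ee^{2W}\le e^{3\delta_i^2/4}. \tag{2}$$

**Bias.** Let $\bar q_i$ have the cell probabilities of $\tilde p_i$ and the within-cell laws of $p_i$. Put $I_i=\mathrm{KL}(\tilde p_i\|\bar q_i)$. Data processing, the chain rule and (2) give
$$\mathrm{KL}(\tilde p_{i+1}\|p_{i+1})\le\mathrm{KL}(\tilde q_i\|p_i)\le\mathrm{KL}(\tilde p_i\|p_i)-I_i+\delta_i^2/8.$$
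Hence $\mathrm{KL}(\tilde p_m\|p_m)+\sum_iI_i\le\Delta^2/8$. Pinsker's inequality yields $|\tilde p_m(y)-\psi|\le\Delta/4$.

Also, $\tilde p_m(y)-\psi=\sum_{i<m}(\tilde q_i-\tilde p_i)(\mu_i)$, and $\tilde q_i$ and $\tilde p_i$ have the same cell probabilities. Applying Pinsker's inequality through $\bar q_i$, and then Cauchy–Schwarz, we get
$$|\tilde p_m(y)-\psi|\le\sum_i\delta_i'\,\mathrm{TV}(\tilde q_i,\tilde p_i)\le\sum_i\delta_i'\big(\sqrt{I_i/2}+\delta_i/4\big)\le\Delta\Delta'/2.$$

**Variance.** Write
$$T^{cell}-\tilde p_m(y)=\sum_{i=1}^m\{\tilde p_{i-1}(\hat\mu_{i-1})-\tilde p_i(\hat\mu_i)\}.$$
The $i$th term is centered given $D_{i+1},\dots,D_m$, so the terms are orthogonal. Let $V_i(a)$ be the variance of $\hat\mu_i(S_i)$ for a fresh participant of experiment $i$ with baseline in $a$, computed given $\hat\mu_i$ and then averaged over $\hat\mu_i$. Then
$$\mathrm{Var}(T^{cell})=\sum_{i,a}\tilde p_{i-1}(a)^2\,V_i(a)/N_{i,a}. \tag{3}$$

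Let $U_i(s)=\mathbb E\hat\mu_i(s)^2\in[0,1]$, and let $a_i$ be the cell of $S_i$ in the auxiliary chain. The formula for the second moment of a sample mean gives
$$\tilde{\mathbb E}[U_i(S_i)\mid a_{i-1}=a]-U_{i-1}(a)=(1-1/N_{i,a})V_i(a)\ge V_i(a)/2.$$
Telescoping shows that $\tilde{\mathbb E}[\sum_{j\ge i}V_j(a_{j-1})\mid a_{i-1}]\le2$. Therefore $V=\sum_iV_i(a_{i-1})$ satisfies $\tilde{\mathbb E}V\le2$ and
$$\tilde{\mathbb E}V^2\le2\,\tilde{\mathbb E}\sum_iV_i(a_{i-1})\sum_{j\ge i}V_j(a_{j-1})\le8.$$

The first of these bounds shows that (3) is at most $4/(ng_{\min})$. For the other estimate, let $\mathcal L=d\tilde P/dP^*$ on entire paths. By (2), $\tilde{\mathbb E}\mathcal L^2\le e^{3\Delta^2/4}$. By Cauchy–Schwarz, $\tilde p_{i-1}(a)^2\le p_{i-1}(a)\,\tilde{\mathbb E}[\mathcal L\,1\{a_{i-1}=a\}]$. Since $N_{i,a}\ge np_{i-1}(a)/(2\Lambda)$, the sum (3) is at most
$$(2\Lambda/n)\,\tilde{\mathbb E}[\mathcal LV]\le6\Lambda e^{\Delta^2}/n.\qquad\square$$

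### A.3. Two Lemmas for Theorem 3

Fix a density $g$ with values in $[1/\Lambda,\Lambda]$. Let $\mathcal V_t$ be the space of functions that are polynomials of degree less than $r$ on each tile of tiling $t$. Let $\Pi_t$ be the orthogonal projection onto $\mathcal V_t$ in $L^2(g)$. Writing $\operatorname{avg}_t$ for the average over the two tilings, define
$$Q=\operatorname{avg}_t\Pi_t,\qquad\mathcal D(f)=\operatorname{avg}_t\int(f-\Pi_tf)^2g.$$

The kernels contract norms weighted by $p_i$, whereas the projections are orthogonal for $g_i$. The first lemma shows that this mismatch costs only a factor $1+Ch^{2\alpha}$ per experiment.

**Lemma A.1 (Dissipation).** *Let $w\in H^\alpha(C)$ take values in $[1/\Lambda,\Lambda]$. For $h\le c$ and all $f\in L^2$,*
$$\operatorname{avg}_t\int(\Pi_tf)^2wg\le(1+Ch^{2\alpha})\int f^2wg-c\,\mathcal D(f).$$

*Proof.* Fix $t$ and put $P=\Pi_tf$. Derivatives of $P$ are taken within tiles. Norms are Lebesgue $L^2$ norms, which are equivalent to the weighted ones.

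*Gluing.* For a grid cube $a$, let $P_a$ be the polynomial that agrees with $P$ on $a$. Put $\rho_a=\sum_{t'}\|f-\Pi_{t'}f\|_{L^2(a)}$, so that $\sum_a\rho_a^2\le C\mathcal D(f)$.

If $a$ and $a'$ share a face, they lie in one tile of some tiling $t'$. The polynomial representing $\Pi_{t'}f$ on that tile is within $\rho_a$ of $P_a$ in $L^2(a)$, and within $\rho_{a'}$ of $P_{a'}$ in $L^2(a')$. By equivalence of norms on polynomials, $P_a-P_{a'}$ has norm at most $C(\rho_a+\rho_{a'})$ on every grid cube within distance $Ch$. Cubes that merely touch are joined by at most $d$ such steps.

Take a smooth partition of unity $(\chi_a)$ with $\chi_a$ supported on the cubes touching $a$ and $|\nabla^l\chi_a|\le Ch^{-l}$ for $l\le r$. Put $F=\sum_a\chi_aP_a$. On $a$ we have $F-P=\sum_{a'}\chi_{a'}(P_{a'}-P_a)$. Each derivative of a polynomial on a cube of side $h$ costs at most a factor $C/h$. Summing over cubes gives
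$$\|\nabla^l(F-P)\|\le Ch^{-l}\mathcal D(f)^{1/2},\qquad0\le l\le r.$$
Since $\nabla^rP=0$, it follows that $\|\nabla^rF\|\le Ch^{-r}\mathcal D(f)^{1/2}$. Also $\|F\|\le C\|f\|$. The interpolation inequality now gives
$$h^r\sum_{l<r}\|\nabla^lP\|\le C(\eta+h)\mathcal D(f)^{1/2}+C_\eta h^r\|f\|. \tag{4}$$

*Multiplication by $w$.* On a tile $B$, replace $w$ by its Taylor polynomial of degree $r-1$ at $s_B$, with error $O(h^\alpha)$. The homogeneous part of degree $j$ of this polynomial is $O(h^j)$ on $B$. The homogeneous part of degree $l$ of $P$ about $s_B$ has norm at most $Ch^l\|\nabla^lP\|_{L^2(B)}$. Products with $j+l<r$ lie in $\mathcal V_t$, and the others are controlled by (4). As $r\ge\alpha$,
$$\|(I-\Pi_t)(wP)\|\le C(\eta+h)\mathcal D(f)^{1/2}+C_\eta h^\alpha\|f\|. \tag{5}$$

*Conclusion.* Since $f-P$ is orthogonal to $\mathcal V_t$ in $L^2(g)$,
$$\int P^2wg=\int f^2wg-\int(f-P)^2wg-2\int(f-P)\,(I-\Pi_t)(wP)\,g.$$
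Average over $t$ and use (5). The last two terms contribute at most
$$-\Lambda^{-1}\mathcal D(f)+C(\eta+h)\mathcal D(f)+C_\eta h^\alpha\mathcal D(f)^{1/2}\|f\|.$$
Choose $\eta$ and $h$ so that $C(\eta+h)\le1/(4\Lambda)$. The final term is at most $\mathcal D(f)/(4\Lambda)+Ch^{2\alpha}\|f\|^2$, which proves the lemma. □

For the second lemma, fix an experiment $i$, a tile $B$ and a bounded function $F$. With expectations conditional on $S_{i-1}\in B$, define
$$\Gamma=\mathbb E\phi_B\phi_B^\top,\qquad\theta_B=\Gamma^{-1}\mathbb E[\phi_BF(S_i)],\qquad\sigma_B^2=\mathbb E\{F(S_i)-\phi_B^\top\theta_B\}^2.$$
By Assumption 1, $\lambda I\preceq\Gamma\preceq I$ for a constant $\lambda>0$. Put $\gamma=(1-\lambda)^L$.

**Lemma A.2 (Local regression).** *The output of one run satisfies*
$$|\mathbb E\theta_L-\theta_B|\le\gamma|\theta_B|,\qquad\mathbb E|\theta_L-\theta_B|^2\le C\sigma_B^2/L^2+\gamma|\theta_B|^2,\qquad|\theta_L|\le L\|F\|_\infty.$$

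*Proof.* Put $e_l=\theta_l-\theta_B$. Given $e_{l-1}=e$, each summand in the update has mean $-\Gamma e$ and second moment at most $\sigma_B^2+e^\top\Gamma e$. Thus $\mathbb Ee_L=-(I-\Gamma)^L\theta_B$, which gives the first claim.

Using $|\Gamma e|^2\le e^\top\Gamma e$, we also get
$$\mathbb E[|e_l|^2\mid e_{l-1}=e]\le|e|^2-e^\top\Gamma e+\sigma_B^2/N_l\le(1-\lambda)|e|^2+\sigma_B^2/N_l.$$
Iterating, with $1/N_l\le(L+1-l)^2/L^2$, gives the second claim.

Each update multiplies $\theta_{l-1}$ by a matrix of norm at most one and adds a vector of length at most $\|F\|_\infty$. This gives the third claim. □

### A.4. Proof of Theorem 3

We have $h\asymp\tilde n^{-1/d}$ and $\beta\le\alpha$, and the error never exceeds one. We may therefore assume that $n$ is large and that
$$mh^{2\alpha}\le1. \tag{6}$$
In particular $m\le n^{2\alpha/d}$. The constant $M$ is fixed in Step 3, and the constants in Steps 1–4 do not depend on $A$. We take $A$ large enough that $\gamma L^2\le h^{2\alpha}$, and enlarge it once more in Step 2. By the choice of $J$, $kL^4\asymp n$.

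Each tile expects at least $8L^4$ observations. Allocation thus fails with probability at most $2mke^{-L^4}\le1/n$. Condition on tile labels for which it succeeds. The observations used are then independent, with the conditional laws assumed in Lemma A.2.

For functions of $S_i$, write
$$\langle u,f\rangle_i=\int ufg_i,\qquad\|f\|_i^2=\int f^2\,dp_i,\qquad\|u\|_{i*}^2=\int u^2g_i/\omega_i.$$
The two norms are dual under this pairing. Let $\Pi_{i,t},Q_i,\mathcal D_i$ be the objects of Section A.3 for $g=g_i$.

By Jensen's inequality, $\|K_if\|_{i-1}\le\|f\|_i$. So for $1<i<m$, the adjoint $K_i^*$ with respect to the pairings contracts the starred norms. Moreover $K_i^*\omega_{i-1}=\omega_i$. Lemma A.1 applies to both norms, with $w=\omega_i$ and $w=1/\omega_i$.

**Step 1: separating the noise.** For a linear functional $\Psi$ on functions of $S_i$, let $[\Psi]_t\in\mathcal V_t$ be defined by $\langle[\Psi]_t,F\rangle_i=\Psi(F)$ for all $F\in\mathcal V_t$.

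Put $w^-_{i,t}=[\hat p_i]_t$. Multiply it on each tile by the clipping factor of Definition 5, and call the result $w_{i,t}$. Then $\langle w_{i,t},\phi_B\rangle_i=v_{i,B}$. Let $w_i=\operatorname{avg}_tw_{i,t}$.

The vectors $\theta_B$ are the coefficients of $\Pi_{i-1,t}K_iF$. Hence, for $i\ge2$,
$$\hat p_i(F)=\langle w_{i-1},K_iF\rangle_{i-1}+\eta_i(F)+\zeta_i(F),$$
where
$$\eta_i(F)=\tfrac12\sum_Bv_{i-1,B}^\top\{\hat\theta_{i,B}(F)-\mathbb E\hat\theta_{i,B}(F)\},\qquad\zeta_i(F)=\tfrac12\sum_Bv_{i-1,B}^\top\{\mathbb E\hat\theta_{i,B}(F)-\theta_B\}.$$
We have $|v_{i-1,B}|\le M/k\le Cg_{i-1}(B)$ and $\sum_Bg_{i-1}(B)|\theta_B|^2\le C\|F\|_i^2$. Lemma A.2 therefore gives $|\zeta_i(F)|\le C\gamma\|F\|_i$. For $i=1$, set $\eta_1=\hat p_1-p_1$ and $\zeta_1=0$.

Propagate the noise linearly, without clipping:
$$\Xi_1=\eta_1,\qquad\Xi_i(F)=\eta_i(F)+\Xi_{i-1}(Q_{i-1}K_iF).$$
For $i<m$, put $\xi_{i,t}=[\Xi_i]_t$ and $u_i=w_i-\operatorname{avg}_t\xi_{i,t}$. Since $\operatorname{avg}_t\langle\xi_{i,t},f\rangle_i=\Xi_i(Q_if)$, we obtain
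$$\hat p_i(F)=\langle u_{i-1},K_iF\rangle_{i-1}+\Xi_i(F)+\zeta_i(F),\qquad i\ge2. \tag{7}$$
Set $f_1=\omega_1$ and $f_i=K_i^*u_{i-1}$ for $1<i<m$. Then, for all $i<m$,
$$w^-_{i,t}=\Pi_{i,t}f_i+\xi_{i,t}+[\zeta_i]_t,\qquad\|[\zeta_i]_t\|_{i*}\le C\gamma. \tag{8}$$

**Step 2: the noise does not accumulate.** Fix $i$ and a deterministic bounded $F$. Put $F_i=F$ and $F_{j-1}=Q_{j-1}K_jF_j$, so that $\Xi_i(F)=\sum_{j\le i}\eta_j(F_j)$. This sum is a martingale when we reveal $D_1$ one observation at a time, and then the later experiments in order, one run at a time. Lemma A.1, convexity and (6) give $\|F_j\|_j\le C\|F\|_i$.

For $j\ge2$, Lemma A.2 bounds the conditional variance of $\eta_j(F_j)$ by
$$\frac C{k^2L^2}\sum_B\Big(\frac{\sigma_B^2}{L^2}+\gamma|\theta_B|^2\Big)\le\frac Cn\Big\{\sum_Bg_{j-1}(B)\sigma_B^2+h^{2\alpha}\|F_j\|_j^2\Big\}.$$
The residual splits orthogonally:
$$\tfrac12\sum_Bg_{j-1}(B)\sigma_B^2=\int\{K_j(F_j^2)-(K_jF_j)^2\}\,g_{j-1}+\mathcal D_{j-1}(K_jF_j).$$
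The first term on the right is at most $\Lambda(\|F_j\|_j^2-\|K_jF_j\|_{j-1}^2)$. By Lemma A.1, the second is at most $C\{(1+Ch^{2\alpha})\|K_jF_j\|_{j-1}^2-\|F_{j-1}\|_{j-1}^2\}$. Both bracketed differences are nonnegative, so we may give them a common constant and add. The conditional variance is thus at most
$$\frac Cn\big\{\|F_j\|_j^2-\|F_{j-1}\|_{j-1}^2+Ch^{2\alpha}\|F_j\|_j^2\big\}.$$
The first experiment contributes at most $\|F_1\|_1^2/n$. Telescoping and using (6), we conclude that
$$\text{the total conditional variance of }\Xi_i(F)\text{ is at most }C\|F\|_i^2/n. \tag{9}$$
In particular, $\mathbb E\,\Xi_m(y)^2\le C/n$.

Now let $i<m$ and let $F$ be a coordinate of $k\phi_B$, so that $\|F\|_i^2\le Ck$. Each $F_j$ is a polynomial on every grid cube, whence $\|F_j\|_\infty\le C\sqrt k\,\|F_j\|_j\le Ck$. By the last claim of Lemma A.2, one run changes the martingale by at most $(M/k)\,L^{-2}\cdot CLk\le C/L$. One observation of $D_1$ changes it by at most $Ck/n\le C/L$. By (9), the total conditional variance is also at most $C/L$.

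On $B$ we have $|\xi_{i,t}|\le C|\Xi_i(k\phi_B)|$. Freedman's inequality and a union bound show that
$$\|\xi_{i,t}\|_\infty\le1\quad\text{for all }i<m\text{ and both }t, \tag{10}$$
except with probability $Cmke^{-cL}$. This is at most $1/n$ when $A$ is large. Steps 3 and 4 hold pathwise on the event (10).

**Step 3: clipping removes error.** Let $z=\omega_i+\xi_{i,t}$, so that $|z|\le\Lambda+1$. Fix a tile $B$ on which clipping is active. Write $\|\cdot\|_B$ for the starred norm restricted to $B$, and abbreviate $w=w_{i,t}$ and $w^-=w^-_{i,t}$.

On $B$ we have $w^-=(1+\tau)w$ for some $\tau>0$. Moreover,
$$M/k=|v_{i,B}|\le Ck^{-1/2}\|w\|_B,\qquad\|z\|_B\le Ck^{-1/2},$$
with constants independent of $M$. Fix $M$ so large that these imply $\|w\|_B-\|z\|_B\ge k^{-1/2}$. Then
$$\|w^--z\|_B^2-\|w-z\|_B^2\ge2\tau\|w\|_B\big(\|w\|_B-\|z\|_B\big)\ge2k^{-1/2}\|w^--w\|_B\ge c\int_B|w^--w|\,g_i.$$

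Define the clipped mass and the remaining error by
$$\kappa_i=\operatorname{avg}_t\int|w^-_{i,t}-w_{i,t}|\,g_i,\qquad E_i=\|u_i-\omega_i\|_{i*}^2,\qquad E_0=0.$$
Sum over tiles, and use convexity and (8):
$$E_i+c\kappa_i\le\operatorname{avg}_t\big\|\Pi_{i,t}f_i-\omega_i+[\zeta_i]_t\big\|_{i*}^2.$$

For any $f$ we have $\|f-\omega_i\|_{i*}^2=\|f\|_{i*}^2-2\langle f,1\rangle_i+1$, and the projections preserve $\langle f,1\rangle_i$. Lemma A.1 therefore gives
$$\operatorname{avg}_t\|\Pi_{i,t}f_i-\omega_i\|_{i*}^2\le\|f_i-\omega_i\|_{i*}^2+Ch^{2\alpha}\|f_i\|_{i*}^2-c\,\mathcal D_i(f_i).$$
By contraction, $\|f_i-\omega_i\|_{i*}^2\le E_{i-1}$ and $\|f_i\|_{i*}^2\le2+2E_{i-1}$. The term $[\zeta_i]_t$ adds at most $C\gamma(1+E_{i-1})$, and $\gamma\le h^{2\alpha}$. Altogether,
$$E_i+c\kappa_i+c\,\mathcal D_i(f_i)\le E_{i-1}+Ch^{2\alpha}(1+E_{i-1}).$$
By (6), the $E_i$ are bounded by a constant. Summing over $i$ then yields
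$$E_{m-1}+\sum_{i<m}\kappa_i+\sum_{i<m}\mathcal D_i(f_i)\le Cmh^{2\alpha}. \tag{11}$$

**Step 4: the systematic error.** Put $\mathcal B=\langle u_{m-1},\mu_{m-1}\rangle_{m-1}-\psi$. Since $\psi=\langle\omega_{m-1},\mu_{m-1}\rangle_{m-1}$, duality and (11) give
$$|\mathcal B|\le C\sqrt m\,h^\alpha.$$

Next, $\langle f_1,\mu_1\rangle_1=\psi$ and $\langle f_i,\mu_i\rangle_i=\langle u_{i-1},\mu_{i-1}\rangle_{i-1}$. Hence $\mathcal B=\sum_{i<m}\langle u_i-f_i,\mu_i\rangle_i$. By (8), orthogonality, and $\mathcal D_i(\mu_i)\le Ch^{2\beta}$,
$$|\langle u_i-f_i,\mu_i\rangle_i|\le\big|\operatorname{avg}_t\langle(I-\Pi_{i,t})f_i,(I-\Pi_{i,t})\mu_i\rangle_i\big|+\kappa_i+C\gamma\le Ch^\beta\mathcal D_i(f_i)^{1/2}+\kappa_i+C\gamma.$$
Cauchy–Schwarz and (11) give
$$|\mathcal B|\le Cmh^{\alpha+\beta}+Cmh^{2\alpha}\le Cmh^{\alpha+\beta},$$
because $\beta\le\alpha$.

Finally, (7) gives $\hat p_m(y)-\psi=\mathcal B+\Xi_m(y)+O(\gamma)$. Truncation to $[0,1]$ cannot increase the error, and the two exceptional events have total probability at most $2/n$. Together with $\mathbb E\,\Xi_m(y)^2\le C/n$, this proves the theorem. □

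### A.5. Proof of Theorem 4

The term $cn^{-1/2}$ follows by making $Y$ an independent coin with success probability $1/2\pm c/\sqrt n$. For the other term, we let each of $b$ blocks of experiments rotate an angle slightly. The direction of rotation is a product of $\ell$ hidden signs, one held by each experiment in the block, as in parity secret sharing. All baseline densities are uniform.

**Geometry.** In this proof, let $h=1/(2J)$, where $J$ is the least odd positive integer with $k:=h^{-d}/2\ge k_0$. Then $h\asymp k_0^{-1/d}$. Read the first coordinate $s_1$ modulo one. A *cell* is the union of a grid cube of side $h$ and its translate by $1/2$ in $s_1$, so there are $k$ cells. The *angle* of $s$ is $\vartheta(s)=8\pi s_1\bmod2\pi$.

Choose a smooth 1-periodic function $\chi$ that vanishes near the integers and satisfies $\chi(x)^2+\chi(x+\frac12)^2=1$. For an assignment $\sigma$ of signs to the cells, define
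$$\Phi_\sigma(s)=\sigma(\text{cell of }s)\cdot\operatorname{sign}(\tfrac12-s_1)\prod_{l=1}^d\chi(s_l/h).$$
This function is smooth and bounded by one, and its derivatives of order $j$ are $O(h^{-j})$. Translation by $1/2$ in $s_1$ preserves the cell and the angle, and it negates $\Phi_\sigma$.

Under the uniform law, given the angle, $s_1$ is uniform on four points spaced by $1/4$. Since $J$ is odd, this spacing is a half-integer multiple of $h$. Consequently,
$$\mathbb E[\Phi_\sigma\mid\vartheta]=0,\qquad\mathbb E[\Phi_\sigma^2\mid\vartheta]=2^{-d}. \tag{12}$$

**Kernels.** Put $\tau=\min(h^\beta,b^{-1/2})$ and $\delta=\frac12\min\{h^\alpha,1/(b\tau)\}$. The first experiment has outcome density $1+\frac12\cos\vartheta$. It is followed by $b$ blocks. Each block has its own sign assignments $\sigma_1,\dots,\sigma_\ell$ and consists of the following $\ell$ kernels.

1. The first kernel keeps the angle. It redraws the state with density $1+\delta\Phi_{\sigma_1}$ relative to the uniform law given that angle.
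2. For $1<j<\ell$, the $j$th kernel translates $s_1$ by $1/2$ if $\sigma_j$ is $-1$ on the current cell. Otherwise it does nothing.
3. The last kernel draws $Z\in\{\pm1\}$ with mean $\Phi_{\sigma_\ell}(s)$ and adds $\tau Z$ to the angle. It then redraws the state uniformly given the new angle.

Any remaining kernels before $K_m$ are identities. Finally, $Y$ is Bernoulli with mean $\frac12+\frac12\sin\vartheta$.

Under hypothesis $\nu\in\{\pm1\}$, the signs are uniformly distributed subject to $\sigma_1\cdots\sigma_\ell=\nu$ on every cell of every block.

**The joint effect.** Suppose that the density entering a block is a function $p(\vartheta)$. After $j<\ell$ of its kernels, the density is $p(\vartheta)(1+\delta\Phi_{\sigma_1\cdots\sigma_j})$. By (12), $Z$ is independent of the angle and has mean $\nu2^{-d}\delta$. The density leaving the block is again a function of the angle, and $\mathbb Ee^{\mathrm i\vartheta}$ has been multiplied by
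$$z_\nu=\cos\tau+\mathrm i\,\nu2^{-d}\delta\sin\tau.$$
Initially $\mathbb Ee^{\mathrm i\vartheta}=1/4$. Hence every model under hypothesis $\nu$ has
$$\psi=\tfrac12+\tfrac\nu8\operatorname{Im}z_{+1}^{\,b}.$$
We have $|z_{+1}|^b\ge1-b\tau^2/2\ge1/2$ and $2^{-d-1}\delta\tau\le\arg z_{+1}\le\delta\tau$. Since $b\delta\tau\le1/2$, it follows that
$$\operatorname{Im}z_{+1}^{\,b}\ge c\,b\delta\tau\ge c\min\{1,\ bh^{\alpha+\beta},\ \sqrt b\,h^\alpha\}. \tag{13}$$

**The assumptions.** Each $\omega_i=p_i$ has the form $1+\operatorname{Re}(ae^{\mathrm i\vartheta})$ with $|a|\le1/2$, possibly multiplied by $1+\delta\Phi_\sigma$ for some $\sigma$. It takes values in $[1/4,9/4]$, and it lies in $H^\alpha(\Lambda_0)$ because $\delta\le h^\alpha$.

By backward induction, each regression outside the blocks is $\frac12$ plus a sinusoid in $\vartheta$ of amplitude at most $\frac12$. If $\mu$ is the regression at the end of a block, then the regressions inside that block have the form
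$$\tfrac12\{\mu(\vartheta+\tau)+\mu(\vartheta-\tau)\}+\tfrac12\{\mu(\vartheta+\tau)-\mu(\vartheta-\tau)\}\,\Phi_\sigma.$$
The coefficient of $\Phi_\sigma$ is a sinusoid of amplitude at most $\tau\le h^\beta$. So these functions lie in $H^\beta(\Lambda_0)$.

**Indistinguishability.** Label each observation in a block by a cell. Use the cell of its outcome in the first experiment of the block, and the cell of its baseline in the others. The labels are independent and uniform, and the joint law of all baselines and labels does not depend on the signs. Given these, an outcome depends on the signs only through its own experiment's sign at its label.

Suppose that, in each block, no cell appears as a label in all $\ell$ experiments. Any proper subset of $\ell$ uniform signs with a prescribed product is independent and uniform. So on this event, the conditional law of the data is the same under both hypotheses. The complementary event has probability at most
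$$bk(n/k)^\ell\le bn^\ell/k_0^{\ell-1}=1/2.$$
The two mixture laws are thus within total variation distance $1/2$. Every estimator therefore falls on the wrong side of $1/2$ with average probability at least $1/4$. With (13), this proves the bound.

**Realization in the cascade.** Let $U_i$ be independent latent Bernoulli$(1/m)$ variables, and let $X_i=U_i$ in the absence of intervention. If $X_i=1$ and $U_i=0$, draw $W_i$ from $K_i(W_{i-1},\cdot)$. Otherwise draw $W_i$ uniformly, using a fair coin when $i=m$. The target combination is $(1,\dots,1)$.

The observational law does not depend on the signs, and it gives every combination positive probability. In experiment $i$, the control arm and all variables other than $(W_{i-1},W_i)$ are independent noise. The data in the treated arm arise from those considered above by replacing each outcome with a uniform draw with probability $1/m$. This cannot increase the total variation distance.

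A chain restarted from the uniform law has densities $1$ or $1+\delta\Phi_\sigma$, and it has mean outcome $1/2$. The new density ratios are therefore mixtures of admissible ones, and each $\mu_i-\frac12$ is multiplied by a number in $[0,1]$. Finally, $\psi-\frac12$ is multiplied by $(1-1/m)^m\ge1/4$. The same realization applies to the coin models for the term $cn^{-1/2}$. □

### A.6. Proofs of the Corollaries

Take $\ell=\lceil\log_2(mn)\rceil+2$ and $b=\lfloor(m-2)/\ell\rfloor$ in Theorem 4. If $m\ge C\log n$, then $b\ge1$, $k_0\le2n$, and $b\ge c\tilde m$, where $\tilde m=m/\log(mn)$. Thus
$$\mathcal R(m,n)\ge cn^{-1/2}+c\min\big\{1,\ \tilde m\,n^{-(\alpha+\beta)/d},\ \sqrt{\tilde m}\,n^{-\alpha/d}\big\}. \tag{14}$$
Corollaries 1 and 3 follow by comparing (14) with Theorem 3.

For Corollary 2, put $s=\alpha+\max(\alpha,\beta)$. By (14), $\mathcal R(m,n)\ge c$ whenever $n^{s/d}\le\tilde m$ and $m$ is large. This proves the lower bound for every $\varepsilon<c$.

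Conversely, let $n=\lceil m^{d/s}\log^5m\rceil$. If $\beta\le\alpha$, Theorem 3 shows that the error tends to zero. If $\alpha<\beta\le1$, apply Theorem 2 to a grid of $k\asymp n/\log^2n$ cubes. It bounds the mean squared error by
$$Cm^2k^{-2(\alpha+\beta)/d}+Ck/n+2mke^{-cn/k},$$
which also tends to zero. □
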